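\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mdframed}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cN}{\mathcal N}
\newcommand{\cU}{\mathcal U}
\newcommand{\eps}{\varepsilon}
\newcommand{\dtv}{d_{\mathsf{TV}}}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

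\title{Outlier-Robust Clustering of Separated Gaussians:\\
A $d^{O(k^2)}$ Algorithm and a Nearly Matching\\ Statistical Query Lower Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the cost of clustering an equi-weighted mixture of $k$ separated Gaussians in $\R^d$, with arbitrary positive definite covariances, when an $\eps$-fraction of the data is corrupted. For $\eps\ll 1/k$ inverse polynomial in $k$, known algorithms take time $d^{\poly(k)}$, while the known statistical query (SQ) lower bound is $d^{\Omega(\log k)}$. We close this gap up to polylogarithmic factors in the exponent.

For $\eps\le 1/(100k)$ and parameter separation $\poly(k/\eta)$, we give an algorithm that uses $n=d^{O(k^2)}/\eta^2$ samples and misclassifies at most a $(2k\eps+\eta)$-fraction of each cluster. Its running time is $\poly(n)$ times a doubly exponential function of $k$ alone.

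Conversely, let $\eps\ge\exp(-k^{c})$ for a small constant $c>0$, and let $k$ and then $d$ be large. Every SQ algorithm that makes at most $2^{d^{1/3}}$ queries needs tolerance $d^{-k^2/\polylog(k/\eps)}$, however large the separation is. Without outliers, $d^{O(k)}$ samples and time are known to suffice for each fixed $k$. So a corruption far smaller than one cluster nearly squares the exponent. The lower bound comes from $\sqrt m\cdot\polylog(m/\eps)$ Gaussians on distinct hyperplanes of $\R^4$, whose uniform mixture is $\eps$-close to a distribution that matches $m$ moments of $\cN(0,I_4)$.
\end{abstract}

\section{Introduction}

Bakshi and Kothari~\cite{BK20} and, independently, Diakonikolas, Hopkins, Kane and Karmalkar~\cite{DHKK20} showed that an equi-weighted mixture of $k$ statistically separated Gaussians can be clustered in polynomial time for every fixed $k$, even with adversarial outliers. These algorithms became an ingredient of the robust learning algorithm for arbitrary Gaussian mixtures~\cite{BDJ22}. Their most expensive step certifies anti-concentration, and it makes the exponent of $d$ grow with $k$. In this paper we ask how fast that exponent has to grow.

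\paragraph{The Exponent of Robust Clustering.}
Every cluster can be recovered only if the fraction $\eps$ of outliers is below the weight $1/k$ of a cluster. For $\eps$ up to a constant times $1/k$, the known algorithms have exponent $\poly(k)$~\cite{IK22}; the earlier bound in~\cite[Section 5]{BK20} also depends on the ratios between the covariances. The exponent drops to $O(k)$ when $\eps$ is below a much smaller function of $k$~\cite{BDJ22}.

The usual evidence of hardness is the $d^{\Omega(k)}$ SQ lower bound for ``parallel pancakes''~\cite{DKS17}. Those instances have exponentially small weights. With equal weights, pancakes can be clustered with a polylogarithmic exponent~\cite{BS23,ABB24}, and the best lower bound that we know of is $d^{\Omega(\log k)}$~\cite{DKK25}. This leaves room for a quasi-polynomial algorithm. It also leaves room for tolerating $\eps=1/\poly(k)$ at the outlier-free cost $d^{O(k)}$.

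We rule out both possibilities for SQ algorithms. Already at $\eps=k^{-100}$ the exponent must be $k^2/\polylog k$. We also give an algorithm with exponent $O(k^2)$.

\paragraph{Techniques.}
Both bounds reflect the fact that polynomials of degree $m$ resolve Gaussian space at scale $1/\sqrt m$. A flat cluster of weight $1/k$ is therefore visible at degree $O(k^2)$, and the algorithm uses this to locate it. For the lower bound, we have to fill Gaussian space at that resolution with little more than $\sqrt m$ flat clusters of the same weight, leaving out much less mass than one cluster has. We do so by arranging the clusters along closed loops.

\subsection{Our Results}

A clean sample is a union $X=C_1\cup\dots\cup C_k$ of $n$ points, where $C_i$ is drawn i.i.d.\ from $G_i=\cN(\mu_i,\Sigma_i)$ and $\Sigma_i\succ0$. An \emph{$\eps$-corruption} $Y$ of $X$ is produced by an adversary who inspects $X$ and replaces at most $\eps n$ of its points. We use the notion of separation from~\cite{BK20}.

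\begin{definition}[$\Delta$-Separation]\label{def:sep}
The Gaussians $G_i$ and $G_j$ are \emph{$\Delta$-separated} if, possibly after exchanging $i$ and $j$, one of the following holds.
\begin{enumerate}
\item $\ip{\mu_i-\mu_j,v}^2>\Delta^2\,v^\top(\Sigma_i+\Sigma_j)v$ for some $v$.
\item $v^\top\Sigma_jv>\Delta\,v^\top\Sigma_iv$ for some $v$.
\item $\|\Sigma-I\|_F>\Delta\|\Sigma\|_{op}$, where $\Sigma=\Sigma_i^{-1/2}\Sigma_j\Sigma_i^{-1/2}$.
\end{enumerate}
A mixture is $\Delta$-separated if every pair of its components is.
\end{definition}

By~\cite[Proposition A.1]{BK20}, total variation distance $1-\exp(-\poly(\Delta))$ implies $\Delta$-separation. Our algorithm allows unequal clusters; the equi-weighted case is $\alpha=1/k$. We count real arithmetic operations and treat eigendecompositions as exact.

\begin{theorem}[Robust Clustering with Quadratic Exponent]\label{thm:upper}
There is an absolute constant $C_0$ for which the following holds. Let $d\ge2$, $\alpha,\eta\in(0,1/2]$, $\eps\le\alpha/100$ and $n\ge d^{C_0/\alpha^2}/\eta^2$. Suppose that $|C_i|\ge\alpha n$ for all $i$, and that the $G_i$ are pairwise $\Delta$-separated with $\Delta\ge(\alpha\eta)^{-C_0}$. Given $k,\alpha,\eta,\eps$ and an $\eps$-corruption $Y$, an algorithm outputs a partition $\hat C_1,\dots,\hat C_k$ of $Y$ such that, with probability at least $0.99$ and after relabeling,
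\[
|\hat C_i\cap C_i|\ \ge\ (1-\eta)|C_i|-2\eps n\qquad\text{for all }i\le k .
\]
Its running time is $\exp(\exp(\tilde O(\alpha^{-2})))\cdot n^{O(1)}$.
\end{theorem}

An SQ algorithm accesses a distribution $A$ by adaptively choosing functions $\psi:\R^d\to[-1,1]$. For each one it receives $\E_A\psi$ up to an adversarial error $\tau$, the \emph{tolerance}. Tolerance $\tau$ models $\tau^{-2}$ samples. An SQ clustering algorithm outputs a labeling $\hat c:\R^d\to[k]$. Its \emph{accuracy} is $\max_\pi\frac1k\sum_iG_i(\hat c=\pi(i))$, where $\pi$ ranges over permutations. A constant labeling has accuracy $1/k$.

\begin{theorem}[Main Result, SQ Lower Bound]\label{thm:lower}
There is an absolute constant $C_0$ for which the following holds. Let $k\ge3$, $\eps\in(0,1/2)$ and $\Delta\ge1$, and suppose that
\[
m=\Bigl\lfloor \frac{k^2}{C_0\log^{C_0}(k/\eps)}\Bigr\rfloor\ \ge\ 2 .
\]
Then there are $k'\in[k/2,k]$ and $d_0=d_0(k,\eps,\Delta)$ with the following property. Let $d\ge d_0$, and take any randomized SQ algorithm that makes at most $2^{d^{1/3}}$ queries of tolerance $d^{-m/8}$. There are
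\begin{enumerate}
\item an equi-weighted, $\Delta$-separated mixture $M$ of $k'$ Gaussians on $\R^d$, whose components are at pairwise total variation distance at least $1-1/\Delta$, and
\item a distribution $A$ with $\dtv(A,M)\le\eps$, together with a valid oracle for $A$,
\end{enumerate}
on which, with probability at least $0.99$, the algorithm has accuracy at most $1/k'+d^{-1/10}$.
\end{theorem}

With high probability, a large sample from $A$ is a $2\eps$-corruption of a sample from $M$ whose clusters have size at least $n/(2k)$. So for $\eps\le 1/(400k)$ and large $\Delta$, Theorem~\ref{thm:upper} solves the instances of Theorem~\ref{thm:lower}. The two exponents agree up to a factor $\polylog k$ whenever $\eps\ge\exp(-\polylog k)$.

Theorem~\ref{thm:lower} follows from a construction in four dimensions.

\begin{theorem}[Moment Matching with $\tilde O(\sqrt m)$ Hyperplanes]\label{thm:match}
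Let $m\ge2$ and $\eps\in(0,1/2)$. There are integers $L=O(\log(m/\eps))$ and $J\le L^{O(1)}$ such that the following exist for every odd $N\ge L\sqrt m$:
\begin{enumerate}
\item an equi-weighted mixture $M$ of $JN$ Gaussians on $\R^4$, with covariances $\preceq I$, whose supports are pairwise distinct affine hyperplanes;
\item a compactly supported distribution $A$ with $\dtv(A,M)\le\eps$, whose moments of degree at most $m$ equal those of $\cN(0,I_4)$.
\end{enumerate}
\end{theorem}

\paragraph{Discussion.}
\emph{Dependence on $\eps$.} By Theorem~\ref{thm:lower}, an SQ algorithm with exponent $O(k)$ can tolerate only $\eps\le\exp(-k^{\Omega(1)})$. The theorem says nothing for still smaller $\eps$, such as $\eps=0$ or the range $\eps\le k^{-\Omega(k)}$ in the main theorem of~\cite{BK20}. Our adversary both removes and adds mass.

\emph{Dependence on $k$.} We have not optimized the power of the logarithm in Theorem~\ref{thm:lower}, or the dimension-free factor in the running time. In Theorem~\ref{thm:upper}, the exponent of $d$ depends neither on $\eta$ nor on any condition number.

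\emph{Scope.} The lower bound is unconditional, but applies only to SQ algorithms. The upper bound is stated for sample access. Unlike the algorithm of~\cite{BK20}, it is proved only for Gaussian components.

\subsection{Related Works}

Anderson et al.~\cite{ABB24} give faster algorithms for centered components and for a common covariance. The components of our hard instances differ in both mean and covariance. Chen and Kalavasis~\cite{CK26} obtain exponent $\poly(1/\alpha)$ for density estimation to constant accuracy, without outliers. The lattice-based lower bounds of~\cite{BRST21,GVV22} hold for all algorithms, but they use unequal weights and let $k$ grow with $d$.

Several of our tools come from earlier work. Clustering through list decoding is the route of Ivkov and Kothari~\cite{IK22}. Our treatment of quadratic polynomials is a version of the multifilter of~\cite{DKS18,DKL23}. Flattened Hermite tensors are used to find relevant directions in~\cite{DKK21}. The relation between degree and the mass of a slab underlies the anti-concentration certificates of~\cite{KKK19,RY20}. The passage from moment matching to SQ hardness is due to~\cite{FGR17,DKS17}; see~\cite{DKPZ21} for hidden subspaces and for moment matching by duality. Kane's design theorem~\cite{Kan15} was used to equalize weights in~\cite{DKK25}.

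\section{Overview}

\subsection{Finding a Thin Direction at Degree $O(k^2)$}

After whitening and filtering, we can assume that a given cluster has covariance within $\poly(k)$ of $I$ in Frobenius norm. The remaining obstacle is a unit vector $v$ along which the cluster is extremely thin. Along $v$ the data has a near-atom of mass $1/k$, so a Hermite tensor of order $O(k^2)$ correlates with $v$. This yields only a weakly correlated vector, and asking for more accuracy directly would raise the degree.

We keep the degree fixed by slicing. Given an estimate $\hat v$, restrict to the points on which $\ip{\hat v,x}$ is nearly constant. In that slice the cluster is a near-atom along the \emph{error} $v-\hat v$. In some slice it still has relative weight $\Omega(1/k)$. The same tensors, computed on the slice, then give a direction that reduces the error.

\subsection{Filling Gaussian Space with Flat Clusters}

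\paragraph{Closed loops.}
Parallel hyperplanes at spacing $1/\sqrt m$ look like a continuum to polynomials of degree $m$, provided that their weights taper off smoothly. With equal weights, the stack ends abruptly, and the end causes an error of about $1/k$. That is more than $\eps$. We therefore rotate a flat Gaussian around an axis, like the blades of a rotor. The orbit has no ends, so $\tilde O(\sqrt m)$ equally spaced blades imitate it with negligible error. It remains to write $\cN(0,I_4)$, up to error $2^{-L}$, as an equi-weighted mixture of only $\poly(L)$ rotors.

\paragraph{Tails and center.}
We first write $\cN(0,I_4)$ as a mixture of \emph{tubes}, which are products of a circle and a Gaussian. All parameters must stay bounded, because a distant tube could not carry weight $1/\poly(L)$. The tails are covered by Gaussians with bounded mean and nearly full variance, supplied by an inequality for the heat equation. The circles must also be large, so the center is covered by off-center circles. Their weights solve a Volterra equation.

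\paragraph{From tubes to rotors.}
Kane's theorem selects equally weighted tubes that match $\poly(L)$ moments. A little Gaussian noise turns this into closeness in total variation. The radius of a noisy circle is nearly Gaussian, and a second design corrects the difference.

\section{Preliminaries}

We write $\cN$ for a standard Gaussian measure, $\varphi$ for its density on $\R$, and $g$ for a standard Gaussian variable or vector. We put $\|p\|_G^2=\E_Gp^2$ and $\|p\|=\|p\|_{\cN}$. A quadratic is a polynomial of degree at most $2$. The letter $c$ denotes positive absolute constants.

Let $h_j$ be the orthonormal Hermite polynomials. The \emph{Hermite tensors} of a measure $\nu$ are the symmetric tensors defined by the formal identity
\[
\int e^{\ip{s,x}-|s|^2/2}\,d\nu(x)=\sum_j\ip{T_j(\nu),s^{\otimes j}}/\sqrt{j!}\,.
\]
For a unit vector $u$ we have $\ip{T_j(\nu),u^{\otimes j}}=\int h_j(\ip{u,x})\,d\nu$. By Parseval's identity, $\sum_{j\le m}\|T_j(\nu)\|_F^2$ is the maximum of $(\int p\,d\nu)^2$ over all $p$ with $\deg p\le m$ and $\|p\|=1$. The sum over all $j$ is $\|d\nu/d\cN\|^2$.

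Let $\cU_\sigma\nu$ be the law of $\sqrt{1-\sigma^2}\,x+\sigma g$, where $x\sim\nu$. This operator fixes $\cN$ and multiplies $T_j$ by $(1-\sigma^2)^{j/2}$.

\begin{fact}[Mehler's Formula]\label{fact:mehler}
Let $b\in\R$, $\mu=u+iv\in\mathbb C$ and $e^{s\mu-bs^2/2}=\sum_ja_js^j/\sqrt{j!}$. If $\rho>0$ and $\rho|b|<1$, then
\[
\sum_j\rho^j|a_j|^2=(1-\rho^2b^2)^{-1/2}\exp\Bigl(\frac{\rho u^2}{1+\rho b}+\frac{\rho v^2}{1-\rho b}\Bigr).
\]
\end{fact}

Indeed, both sides equal $\E|e^{s\mu-bs^2/2}|^2$ for a complex Gaussian $s$ with $\E|s|^2=\rho$. If $b=1$, then $a_j=h_j(\mu)$. If $\mu$ is real and $b\le1$, then $a_j=T_j(\cN(\mu,1-b))$. For a multivariate Gaussian, $\sum_j\rho^j\|T_j\|_F^2$ is the product of these expressions over the principal axes. Taking $\rho=\sqrt{1-\sigma^2}$ and using convexity gives the following.

\begin{corollary}[Smoothing]\label{cor:smooth}
In dimension at most $4$, let $\nu$ be any mixture of possibly degenerate Gaussians with covariances $\preceq I$ and means of norm at most $R$. For $\sigma\in(0,1)$ and $D\ge0$,
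\[
\sum_{j>D}\|T_j(\cU_\sigma\nu)\|_F^2\le e^{R^2}\sigma^{-4}(1-\sigma^2)^{D/2}.
\]
\end{corollary}

\begin{fact}[\cite{OD14,CW01}]\label{fact:poly}
For a Gaussian $G$ and a polynomial $p$ of degree $\ell$, $\|p^2\|_G\le3^\ell\|p\|_G^2$. If $p$ is a quadratic with $\|p\|_G>0$, then $G(|p|\le t\|p\|_G)=O(\sqrt t)$.
\end{fact}

\begin{fact}[Markov's Inequality, see \cite{Wil74}]\label{fact:markov}
On a fixed interval or triangle, every polynomial $f$ of degree $D$ satisfies $\max|\nabla f|\le O(D^2)\max|f|$.
\end{fact}

\begin{fact}[Equal-Weight Designs, {\cite[Theorem 4]{Kan15}}]\label{fact:kane}
Let $\Omega$ be a compact, path-connected metric space. Let $W$ be a finite-dimensional space of continuous functions on $\Omega$ that contains the constants. Let $\Lambda$ be a linear functional on $W$ with $\Lambda(1)=1$ and $\Lambda(f)\ge(\max f)/K$ for all nonnegative $f\in W$. For every integer $J\ge K\dim W$ there are $\theta_1,\dots,\theta_J\in\Omega$ with $\Lambda(f)=\frac1J\sum_if(\theta_i)$ for all $f\in W$.
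\end{fact}

Kane states this for integration against a probability measure of full support, and for $J>(\dim V-1)(K'+1)$. Here $V=\ker\Lambda$ and $K'=\sup_{f\in V\setminus0}\max f/|\min f|$. Our hypothesis, applied to $f-\min f$, gives $K'\le K-1$. Also, for any probability measure $\nu$ of full support, $\Lambda-\nu/K$ is a positive functional on $W$, and so extends to a positive measure. Hence $\Lambda$ has a representing measure of full support.

\section{Robust Clustering with Quadratic Exponent}\label{sec:alg}

In this section we prove Theorem~\ref{thm:upper}. Fix $\ell=\lceil(64/\alpha)^2\rceil$, $m=2\ell$ and $\delta_0=\alpha^2\eta/10$. We write $\E_C$ for the average over a set $C$.

\begin{definition}[Good Cluster]
A sample $C$ from $G$ is \emph{good} if
\begin{itemize}
\item[(G1)] $\E_Cp^2\le2\|p\|_G^2$ for all $p$ of degree at most $m$, and
\item[(G2)] for every quadratic $p$ and every $t$, the fractions of $C$ in $\{|p|\le t\}$ and in $\{|p|\ge t\}$ are within $\delta_0$ of the corresponding probabilities under $G$.
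\end{itemize}
\end{definition}

\begin{lemma}[Typical Clusters are Good]
In the setting of Theorem~\ref{thm:upper}, all clusters are good with probability at least $0.99$.
\end{lemma}
\begin{proof}
Take a $G$-orthonormal basis of the polynomials of degree at most $m$. By Fact~\ref{fact:poly}, each entry of its empirical Gram matrix has variance at most $9^m/|C|$. So this matrix is within $1$ of $I$ in Frobenius norm, except with probability $9^m(d+1)^{2m}/|C|$. This gives (G1). The sets in (G2) have VC dimension $O(d^2)$. A union bound over the $k\le1/\alpha$ clusters finishes the proof.
\end{proof}

Call two Gaussians $G,H$ \emph{$B$-comparable} if $\|p\|_G/B\le\|p\|_H\le B\|p\|_G$ for all quadratics $p$.

\begin{lemma}[Comparability and Parameters]\label{lem:comp}
Let $B\ge2$.
\begin{enumerate}
\item If $|\mu|\le B$, $I/B\preceq\Sigma\preceq BI$ and $\|\Sigma-I\|_F\le B$, then $\cN(\mu,\Sigma)$ and $\cN$ are $B^{O(1)}$-comparable.
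\item Two $B$-comparable Gaussians are not $3B^4$-separated.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $p=x^\top Qx-\tr Q+\ip{b,x}+a$ with $Q$ symmetric, so that $\|p\|^2=2\|Q\|_F^2+|b|^2+a^2$. Under $G=\cN(\mu,\Sigma)$,
\[
\E_Gp=\ip{Q,\Sigma+\mu\mu^\top-I}+\ip{b,\mu}+a,\qquad
\Var_Gp=2\|\Sigma^{1/2}Q\Sigma^{1/2}\|_F^2+|\Sigma^{1/2}(2Q\mu+b)|^2 .
\]
In the setting of the first claim this gives $\|p\|_G\le B^{O(1)}\|p\|$. The reverse bound follows in coordinates where $G$ is standard, since the hypotheses hold there with $B^2$ in place of $B$.

For the second claim, take coordinates in which either one of the two is $\cN$, and let the other be $\cN(\mu,\Sigma)$. The polynomials $\ip{v,x}$ and $\ip{v,x-\mu}$ give $\Sigma+\mu\mu^\top\preceq B^2I$ and $\Sigma\succeq I/B^2$. The polynomials $x^\top Qx-\tr Q$ give $\|\Sigma-I\|_F\le\sqrt2B+B^2\le 3B^2$. This excludes all three cases of Definition~\ref{def:sep}.
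\end{proof}

Most of the work is in the following lemma.

\begin{lemma}[List Decoding]\label{lem:list}
Let $C$ be a good sample from $G$ with $|C|\ge\alpha n$. Let $Y$ be a set of $n$ points that contains at least $99\%$ of $C$. Then Algorithm~\ref{alg:list} outputs at most $F=\exp(\exp(\tilde O(\alpha^{-2})))$ Gaussians in time $F\cdot n^{O(1)}$. One of them is $B_0$-comparable to $G$, where $B_0=\alpha^{-O(1)}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Assume that all clusters are good. Put $\Gamma=(C_1B_0/\delta_0)^{12}$ for a large constant $C_1$.

\textbf{Selection.} Go through all $k$-tuples $(H_1,\dots,H_k)$ from the list in which no two members are $\Gamma$-comparable. For each pair of indices, a generalized eigenvector computation gives an order $(i,j)$ and a quadratic $p$ with $\|p\|_{H_i}=1$ and $\|p\|_{H_j}>\Gamma$. Assign the set $\{|p|\le\Gamma^{1/3}\}$ to $i$ and the set $\{|p|\ge\Gamma^{2/3}\}$ to $j$. Let $R_i$ be the intersection of all sets assigned to $i$. The regions $R_i$ are disjoint. Accept the tuple if every $R_i$ contains at least $\alpha n/2$ points of $Y$, and at most $(\eps+2k\delta_0)n$ points lie in no region. Output the partition given by any accepted tuple, placing uncovered points arbitrarily.

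\textbf{Some tuple is accepted.} By Lemma~\ref{lem:list}, we can take each $H_i$ to be $B_0$-comparable to $G_i$. Since $\Delta\ge3(\Gamma B_0^2)^4$, Lemma~\ref{lem:comp} shows that no two of them are $\Gamma$-comparable. For $p$ as above, $\|p\|_{G_i}\le B_0$ and $\|p\|_{G_j}\ge\Gamma/B_0$. By Chebyshev's inequality and Fact~\ref{fact:poly}, each component misses each of its sets with probability at most $\delta_0$. By (G2), at most a $2k\delta_0$-fraction of $C_i$ lies outside $R_i$. So the tuple is accepted.

\textbf{Every accepted tuple is correct.} For any Gaussian $G$ and quadratic $p$, one of the sets $\{|p|\le\Gamma^{1/3}\}$ and $\{|p|\ge\Gamma^{2/3}\}$ has probability at most $\delta_0$. This follows from Chebyshev's inequality if $\|p\|_G\le\sqrt\Gamma$, and from Fact~\ref{fact:poly} otherwise. So each cluster has more than a $2\delta_0$-fraction of its points in at most one region. Every region receives such a fraction from some cluster, because $\alpha/2>\eps+2\delta_0$. This matches the $k$ clusters bijectively to the $k$ regions. A point of $C_i$ that is missing from its part was replaced, or lies in another region, or is uncovered. There are at most $\eps n+2k\delta_0|C_i|+(\eps+2k\delta_0)n\le2\eps n+\eta|C_i|$ such points.
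\end{proof}

\subsection{List Decoding}

Fix $C$, $G$ and $Y$ as in Lemma~\ref{lem:list}. For weights $w:Y\to[0,1]$, put $w[f]=\frac1n\sum_yw_yf(y)$. The \emph{mass} of $w$ is $|w|=w[1]$, and $\E_wf=w[f]/|w|$. The \emph{share} $s(w)=|C|^{-1}\sum_{y\in C\cap Y}w_y$ appears only in the analysis.

To \emph{filter} $w$ with a score $\tau\ge0$, multiply each $w_y$ by $1-\tau(y)/\tau_{\max}$, where the maximum is over the support of $w$. This removes at least one point from the support. The mass drops by $w[\tau]/\tau_{\max}$ and the share drops by at most $\E_C\tau/\tau_{\max}$. Therefore
\begin{equation}\label{eq:filter}
\text{share lost}\ \le\ \frac{\E_C\tau}{w[\tau]}\cdot\text{mass lost}.
\end{equation}

We prove the next lemma in Section~\ref{sec:thin}. Put $\delta=1/(33\sqrt\ell)$.

\begin{lemma}[Finding Thin Directions]\label{lem:thin}
Let $B$ and $1/\beta_*$ lie between $2$ and $\alpha^{-O(1)}$. Given $w$, Algorithm~\ref{alg:thin} outputs $\exp(\exp(\tilde O(\alpha^{-2})))$ vectors, in time at most this bound times $n^{O(1)}$. Suppose that $s(w)\ge0.98$, and that $G=\cN(\mu,\Sigma)$ with $|\mu|,\|\Sigma\|_{op},\|\Sigma-I\|_F\le B$. Then every unit vector $v$ with $v^\top\Sigma v\le(\delta\beta_*)^2$ is within distance $\beta_*$ of an output vector.
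\end{lemma}

For a large constant $C_1$ and a much larger constant $C_2$, set
\[
S=\frac{C_1}{\alpha},\qquad B_1=\frac{14400\,S^2}{\alpha},\qquad B=\frac{C_2}{\alpha^2},\qquad \zeta=\frac{\alpha}{128B_1},\qquad \beta_*=\frac{\sqrt{\zeta/B}}{500}.
\]

\begin{mdframed}
\begin{algorithm}[List Decoding]\label{alg:list}\mbox{}
\begin{description}
\item[Given:] Weights $w$ on $Y$, initially all equal to $1$.
\item[Output:] A list of Gaussians.
\item[Operation:]\mbox{}
\begin{enumerate}
\item Stop if $|w|<\alpha/2$ or the covariance of $w$ is singular. Otherwise change coordinates so that $\E_wx=0$ and $\E_wxx^\top=I$.
\item Maximize $\Var_wp$ over $p=x^\top Qx$ with $Q$ symmetric and $\|Q\|_F=1$. If the maximum is at most $B_1$, go to Step 3. Otherwise let $a$ be least with $w[p\le a]\ge\alpha/4$, and let $b$ be greatest with $w[p\ge b]\ge\alpha/4$.
\begin{enumerate}
\item If $b-a\le\sqrt{B_1}$, filter with $\tau=\dist(p,[a,b])^2$ and return to Step 1.
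\item Otherwise recurse on the restrictions of $w$ to $\{p\le(a+2b)/3\}$ and to $\{p\ge(2a+b)/3\}$, and stop.
\end{enumerate}
\item Output the Gaussian with the mean and covariance of $w$. Run Algorithm~\ref{alg:thin}. For each resulting $\hat v$ with $|\hat v|\ge1/2$ and each integer $j$, recurse on the restriction of $w$ to $\{j/8\le\ip{\hat v,x}<(j+2)/8\}$, provided that it has mass at least $\alpha/2$.
\end{enumerate}
\end{description}
\end{algorithm}
\end{mdframed}

\begin{proof}[Proof of Lemma~\ref{lem:list}]
\textbf{Running time.} In Step 2, less than $\alpha/2$ mass satisfies $p<a$ or $p>b$; in particular $a\le b$. Each call made in Step 2(b) loses mass at least $\alpha/4\ge\zeta$. In Step 3 we have $\E_w\ip{u,x}^4\le B_1+1$ for all unit $u$. Let $Z=(\ip{\hat v,x}-(j+1)/8)^2$. Then $\E_wZ\ge1/4$ and $\E_wZ^2\le16B_1(\E_wZ)^2$. By the Paley--Zygmund inequality, $Z>1/8$ on at least a $1/(64B_1)$-fraction of the mass. So each call made in Step 3 also loses mass at least $\zeta$. The recursion thus has depth at most $1/\zeta$. Each call filters at most $n$ times and makes at most $4/\alpha$ calls per vector $\hat v$. The bounds on the list size and the time follow.

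\textbf{The invariant.} Call $w$ \emph{faithful} if $s(w)\ge0.99-0.01(1-|w|)$. The initial weights are faithful, and faithfulness is preserved whenever the share lost is at most $0.01$ times the mass lost. It suffices to show that a call with faithful weights either outputs a suitable Gaussian or makes a call with faithful weights.

A faithful $w$ does not stop in Step 1, since by (G2) no hyperplane contains more than a $\delta_0$-fraction of $C$. Write $G=\cN(\mu,\Sigma)$ in the new coordinates. For a unit vector $u$, Fact~\ref{fact:poly} and (G2) show that $\ip{u,x}^2\ge c\,\E_G\ip{u,x}^2$ on at least $3/4$ of $C$. These points carry mass at least $\alpha/2$, so $\Sigma+\mu\mu^\top\preceq O(1/\alpha)I$. By (G1) and the variance formula in the proof of Lemma~\ref{lem:comp}, every $p$ considered in Step 2 has $\E_C(p-\E_Gp)^2\le S^2$. By Chebyshev's inequality,
\begin{equation}\label{eq:bulk}
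w\bigl[\,|p-\E_Gp|\le2S\,\bigr]\ \ge\ 0.73\,\alpha .
\end{equation}

\textbf{Step 2(a).} By \eqref{eq:bulk}, $\E_Gp$ is within $2S$ of $[a,b]$, so $\E_C\tau\le9S^2$. On the other hand, $B_1<\Var_wp\le2\E_w\tau+B_1/2$. Hence $w[\tau]\ge\alpha B_1/8=1800S^2$. By \eqref{eq:filter}, $w$ stays faithful.

\textbf{Step 2(b).} One of the two half-lines contains $\E_Gp$ at distance at least $\sqrt{B_1}/6$ from its endpoint. The corresponding call loses share at most $36S^2/B_1=\alpha/400$ and mass at least $\alpha/4$. So it is faithful.

\textbf{Step 3.} Now $\Var_wp\le B_1$ and $\E_wp=\tr Q$ for every $Q$. By \eqref{eq:bulk}, $\|\Sigma+\mu\mu^\top-I\|_F\le2S+\sqrt{2B_1/\alpha}$. So $G$ satisfies the hypotheses of Lemma~\ref{lem:thin}. If $\Sigma\succeq(\delta\beta_*)^2I$, then by Lemma~\ref{lem:comp} the Gaussian that we output is $\alpha^{-O(1)}$-comparable to $G$.

Otherwise some $\hat v$ is within $\beta_*$ of a thin unit vector, and so $\hat v^\top\Sigma\hat v\le4B\beta_*^2$. One of the intervals contains $\ip{\hat v,\mu}$ at distance at least $1/16$ from both ends. By (G1), restricting to it loses share at most $2048B\beta_*^2\le\zeta/100$. This call is therefore made, and it is faithful.
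\end{proof}

\subsection{Finding Thin Directions}\label{sec:thin}

Set $B_2=120(6B^2)^m$, $\xi=\alpha\delta/(88\sqrt B)$ and $\gamma^2=9^{-\ell}\xi/(2B_2)$. We view $T_j$ as a $d\times d^{j-1}$ matrix.

\begin{mdframed}
\begin{algorithm}[Slice and Correct]\label{alg:thin}\mbox{}
\begin{description}
\item[Given:] A private copy of the weights $w$.
\item[Output:] A set $V\subseteq\R^d$.
\item[Operation:]\mbox{}
\begin{enumerate}
\item While some $p$ with $\deg p\le m$ and $\|p\|=1$ has $w[p^2]>B_2$, filter with $p^2$.
\item Set $V=\{0\}$ and $\beta=1$. While $\beta>\beta_*$, run the following round.
\begin{enumerate}
\item For each $\hat v$ in $V$ at the start of the round, consider the slices $\{i\delta\beta\le\ip{\hat v,x}<(i+1)\delta\beta\}$, $i\in\mathbb Z$, of mass at least $\xi$.
\item For each such slice, let $\nu$ be the normalized restriction of $w$ to it, and let $P=\sum_{j=1}^mT_j(\nu)T_j(\nu)^\top$. Add $\hat v\pm\gamma\beta z/2$ to $V$ for each $z$ in an orthonormal eigenbasis of $P$ whose eigenvalue is at least $9^{-\ell}/2$.
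\item Replace $\beta$ by $\beta\sqrt{1-\gamma^2/4}$.
\end{enumerate}
\end{enumerate}
\end{description}
\end{algorithm}
\end{mdframed}

\begin{proof}[Proof of Lemma~\ref{lem:thin}]
\textbf{Running time.} Step 1 consists of at most $n$ eigenvector computations in dimension $d^{O(m)}\le n^{O(1)}$. Afterwards, every slice that we use has $\tr P\le B_2/\xi$, so it contributes at most $\gamma^{-2}$ eigenvectors. There are at most $1/\xi$ slices per vector and $O(\gamma^{-2}\log(1/\beta_*))$ rounds. As $1/\gamma=\exp(\tilde O(\alpha^{-2}))$, the stated bounds follow.

\textbf{Filtering.} Fact~\ref{fact:mehler} with $\rho=1/(2B^2)$ gives $\sum_j\rho^j\|T_j(G)\|_F^2\le e^2$. For $p$ as in Step 1, Parseval's identity and Fact~\ref{fact:poly} then give $\E_Gp^2\le e\rho^{-m}\|p^2\|\le3(6B^2)^m$. By (G1), $\E_Cp^2\le B_2/20$. By \eqref{eq:filter}, the share is at least $0.93$ after Step 1.

\textbf{One round.} We show by induction that $V$ always contains a vector within $\beta$ of $v$. This holds initially. Let $\hat v$ be such a vector at the start of a round, and put $e=v-\hat v$. If $|e|\le\beta/2$, then $\hat v$ itself works for the next round. So assume $|e|>\beta/2$, and let $u=e/|e|$.

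Call $x\in C\cap Y$ \emph{typical} if $|\ip{v,x-\mu}|\le5\delta\beta$ and $|\ip{u,x-\mu}|\le5\sqrt B$. By (G1), each condition fails on at most $8\%$ of $C$. So the typical points have mass more than $\alpha/2$. They satisfy $|\ip{\hat v,x-\mu}|\le10\beta\sqrt B$, and hence meet at most $22\sqrt B/\delta=\alpha/(4\xi)$ slices. The slices of mass below $\xi$ thus contain typical mass at most $\alpha/4$. So do the slices in which typical points carry less than an $\alpha/4$-fraction of the mass. Therefore some slice has mass at least $\xi$ and a typical fraction of at least $\alpha/4\ge16/\sqrt\ell$.

On the typical points of this slice, $\ip{u,x}=(\ip{v,x}-\ip{\hat v,x})/|e|$ lies in an interval of length $22\delta=2/(3\sqrt\ell)$. By Lemma~\ref{lem:atom},
\[
u^\top Pu\ \ge\ \sum_{j=1}^m\ip{T_j(\nu),u^{\otimes j}}^2\ \ge\ 9^{-\ell}.
\]
The eigenvalues below $9^{-\ell}/2$ contribute at most $9^{-\ell}/2$ to the left side. So some retained eigenvector $z$ has $\ip{u,z}^2\ge9^{-\ell}/(2\tr P)\ge\gamma^2$. With the right choice of sign,
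\[
|e\mp\gamma\beta z/2|^2\ \le\ |e|^2-\gamma^2\beta|e|+\gamma^2\beta^2/4\ \le\ \beta^2(1-\gamma^2/4).\qedhere
\]
\end{proof}

\section{The Statistical Query Lower Bound}\label{sec:lower}

In this section we prove Theorems~\ref{thm:lower} and~\ref{thm:match}. The construction uses the following objects.

\begin{definition}[Blades, Rotors and Tubes]
Fix an orthonormal basis $e_1,\dots,e_4$ of $\R^4$ and a point $z$. Let $X_1,X_3,X_4$ be independent Gaussian variables with variances in $[0,1]$. Their means and $|z|$ are bounded by an absolute constant. Put
\[
x(\theta)=z+X_1(\cos\theta\,e_1+\sin\theta\,e_2)+X_3e_3+X_4e_4 .
\]
Suppose that all three variances are positive. Then the law of $x(\theta)$ for a fixed $\theta$ is a \emph{blade}, and its law for a uniformly random $\theta$ is a \emph{rotor}. If instead $X_1$ is a constant $r\ge c$, with $X_3,X_4$ unrestricted, then the law for a uniformly random $\theta$ is a \emph{tube} of radius $r$.
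\end{definition}

A blade is a Gaussian with covariance $\preceq I$ whose support is a hyperplane.

\begin{proposition}[The Gaussian as a Mixture of Few Rotors]\label{prop:rotors}
For every integer $L\ge2$ there is an equi-weighted mixture $\bar M$ of $J\le L^{O(1)}$ rotors with $\dtv(\bar M,\cN(0,I_4))=O(2^{-L})$.
\end{proposition}

We first deduce the two theorems, and then prove the proposition.

\subsection{From Rotors to the Lower Bound}

\begin{proof}[Proof of Theorem~\ref{thm:match}]
Take $L=\lceil C_1\log(m/\eps)\rceil$ for a large constant $C_1$, and take $\bar M$ from Proposition~\ref{prop:rotors}.

\textbf{The mixture.} Obtain $M$ by replacing each rotor with its $N$ blades at the angles $\theta_0+2\pi j/N$. Since $N$ is odd, these lie on distinct hyperplanes. Choose the phases $\theta_0$ one rotor at a time. Only finitely many phases repeat an earlier hyperplane, so all $JN$ hyperplanes can be made distinct.

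Choose $T=O(\sqrt{\log(1/\eps)})$ so that, in every rotor, $|z|\le T$ and the event $\max_i|X_i|\le T$ has probability at least $1-\eps/2$. Let $M'\le M$ and $\bar M'\le\bar M$ be the restrictions to this event. Both are supported in the ball of radius $3T$.

\textbf{Nonnegative polynomials.} Let $p\ge0$ be a polynomial on $\R^4$ of degree at most $m$ with $\E_{\cN}p=1$. We claim that
\begin{equation}\label{eq:dom}
\int p\,dM'\le1+\eps/2 .
\end{equation}
Fix a rotor and values $|X_i|\le T$. For complex $\theta$ with $|\operatorname{Im}\theta|\le1/\sqrt m$, we have $|\operatorname{Re}x(\theta)|\le4T$ and $|\operatorname{Im}x(\theta)|\le2T/\sqrt m$. By Lemma~\ref{lem:growth}, $|p(x(\theta))|\le B_*:=16m^2e^{12T^2}$ in this strip. Shifting the contour shows that the $j$-th Fourier coefficient of $\theta\mapsto p(x(\theta))$ is at most $B_*e^{-|j|/\sqrt m}$ in absolute value.

The average over $N$ equally spaced angles differs from the full average only through the coefficients at nonzero multiples of $N$. Since $N\ge L\sqrt m$, the difference is at most $4B_*e^{-L}$. Lemma~\ref{lem:growth} also gives $p\le B_*$ on the ball of radius $3T$. Therefore
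\[
\int p\,dM'\ \le\ \int p\,d\bar M'+4B_*e^{-L}\ \le\ 1+B_*\,\dtv(\bar M,\cN)+4B_*e^{-L}.
\]
As $B_*=(m/\eps)^{O(1)}$, this proves \eqref{eq:dom} when $C_1$ is large.

\textbf{The outliers.} Consider the functional $\Lambda(p)=\E_{\cN}p-(1-\eps/2)\int p\,dM'$ on polynomials of degree at most $m$. By \eqref{eq:dom}, it is strictly positive on every nonzero nonnegative polynomial. So it lies in the interior of the dual of the cone of nonnegative polynomials. This dual is the closure of the convex cone generated by point evaluations, and a convex set has the same interior as its closure. Hence $\Lambda$ is integration against a finitely supported positive measure $E$.

Put $A=(1-\eps/2)M'+E$. It is compactly supported and has the moments of $\cN$ up to degree $m$, including total mass $1$. Both $A$ and $M$ dominate $(1-\eps/2)M'$, which has mass at least $1-\eps$. So $\dtv(A,M)\le\eps$.
\end{proof}

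\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Apply Theorem~\ref{thm:match}, and let $N$ be the largest odd integer at most $k/J$. If $C_0$ is large, then $N\ge L\sqrt m$ and $k'=JN\in[k/2,k]$.

\textbf{Separation.} Replace $M$ and $A$ by $\cU_\sigma M$ and $\cU_\sigma A$ for a small $\sigma>0$. This preserves the matched moments and the bound on $\dtv(A,M)$. It also makes the components $G_i$ nondegenerate. Consider two components, and project onto the normal $v$ of the first one's hyperplane. As $\sigma\to0$, the first variance tends to $0$. The second variance has a positive limit unless the hyperplanes are parallel, and in that case the means have distinct limits. So for small $\sigma$ every pair is $\Delta$-separated and at total variation distance at least $1-1/\Delta$. By Corollary~\ref{cor:smooth}, there is a finite $\chi=\chi(k,\eps,\Delta)$ with $\|d\nu/d\cN-1\|^2\le\chi$ for all $\nu\in\{A,G_1,\dots,G_{k'}\}$.

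\textbf{Embedding.} For an isometry $U:\R^4\to\R^d$, let $\nu^U$ be the product of $\nu$ on the range of $U$ and a standard Gaussian on its complement. This preserves separation and total variation distances. For independent random $U$ and $U'$, each entry of $U^\top U'$ exceeds $d^{-1/4}/4$ in absolute value with probability at most $2e^{-\sqrt d/32}$. So for large $d$ there is a family of $\lfloor e^{\sqrt d/100}\rfloor$ isometries with $\|U^\top U'\|_{op}\le d^{-1/4}$ for all $U\ne U'$.

Let $\nu$ be one of the measures above, and suppose that it matches $j_0\ge0$ moments of $\cN$. The functions $f_U=d\nu^U/d\cN-1$ satisfy
\[
|\E_{\cN}f_Uf_{U'}|=\Bigl|\sum_{j>j_0}\ip{T_j(\nu),(U^\top U')^{\otimes j}T_j(\nu)}\Bigr|\le\chi\,d^{-(j_0+1)/4}\qquad(U\ne U').
\]
Let $\tau^2\ge2\chi d^{-(j_0+1)/4}$ and $|\psi|\le1$. Suppose that $\E_{\nu^U}\psi-\E_{\cN}\psi>\tau$ for $s$ members of the family. The Cauchy--Schwarz inequality, applied to the sum of their $f_U$, gives $s^2\tau^2\le s\chi+s^2\tau^2/2$. The same holds for $-\psi$, so
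\begin{equation}\label{eq:few}
\#\{U:\ |\E_{\nu^U}\psi-\E_{\cN}\psi|>\tau\}\ \le\ 4\chi/\tau^2 .
\end{equation}

\textbf{The oracle.} Let the oracle for $A^U$ answer $\E_{\cN}\psi$ whenever this is valid, and the true value otherwise. Fix the random choices of the algorithm. Let $\hat c$ be its output when all answers are $\E_{\cN}\psi$. Apply \eqref{eq:few} to the queries of that run, with $\nu=A$, $j_0=m$ and $\tau=d^{-m/8}$. Apply it also to the indicators of the $k'$ classes of $\hat c$, with $\nu=G_i$, $j_0=0$ and $\tau=d^{-1/10}$. For large $d$, both choices of $\tau$ are admissible, and fewer than $1\%$ of the $U$ are exceptional in any of these applications. For every other $U$ the algorithm outputs $\hat c$, and its accuracy is at most
\[
\max_\pi\frac1{k'}\sum_i\cN(\hat c=\pi(i))+d^{-1/10}=\frac1{k'}+d^{-1/10}.
\]
Averaging over the random choices gives one $U$ for which this happens with probability at least $0.99$.
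\end{proof}

\subsection{Matching Moments with Tubes}

We need to write certain one-dimensional laws as mixtures of Gaussians with bounded means. The next lemma, proved in Section~\ref{sec:toolkit}, provides the hypothesis of Fact~\ref{fact:kane} for this purpose. Call a polynomial $f(\mu,t)$ \emph{caloric} if $\partial_tf+\frac12\partial_\mu^2f=0$. An example is $\E\,p(\mu+\sqrt{1-t}\,g)$ for a polynomial $p$.

\begin{lemma}[A Harnack Inequality up to the Boundary]\label{lem:heat}
For each $\lambda\in[0,1)$ there is a compact, path-connected set $\Omega_\lambda\subseteq\R\times[0,1]$ containing $(0,0)$, such that the following hold for all polynomials $f$ of degree at most $D$, $D\ge1$. The constants depend only on $\lambda$.
\begin{enumerate}
\item $\max_{\Omega_\lambda}|\nabla f|\le O(D^2)\max_{\Omega_\lambda}|f|$.
\item If $f$ is caloric and nonnegative on $\Omega_\lambda$, then $f(0,0)+\lambda\,\partial_\mu^2f(0,0)\ge cD^{-4}\max_{\Omega_\lambda}f$.
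\end{enumerate}
\end{lemma}

\begin{lemma}[Tube Designs]\label{lem:tubes}
For every $D\ge2$ there is an equi-weighted mixture of $D^{O(1)}$ tubes whose moments of degree at most $D$ equal those of $\cN(0,I_4)$.
\end{lemma}

\begin{proof}
We first match the moments of $|x|^2$. Under $\cN(0,I_4)$ it has density $\chi(w)=we^{-w/2}/4$. Let $b>2$ be its median. We split $\chi$ into three parts and use one family of tubes for each.

\textbf{The tail.} Conditioned on $|x|^2>b$, the density of $|x|^2-b$ is proportional to $(w+b)e^{-w/2}$. So its law is the mixture $(1-\lambda)\chi^2_2+\lambda\chi^2_4$, where $\lambda=2/(b+2)$. This is also the law of $Z^2+g^2$, where $Z$ is independent of $g$ and has density $(1-\lambda+\lambda y^2)\varphi(y)$.

For $\deg p\le D$, let $f(\mu,t)=\E\,p(\mu+\sqrt{1-t}\,g)$. Gaussian integration by parts gives $\E\,p(Z)=f(0,0)+\lambda\,\partial^2_\mu f(0,0)$. Apply Lemma~\ref{lem:heat} and Fact~\ref{fact:kane}. For every $J\ge C_1D^5$ we get an equi-weighted mixture of $J$ Gaussians $\cN(\mu,1-t)$, $(\mu,t)\in\Omega_\lambda$, that matches $D$ moments of $Z$. For each of them take the tube with $z=0$, radius $\sqrt b$, $X_3\sim\cN(\mu,1-t)$ and $X_4\sim\cN(0,1)$. Together these match the moments of $|x|^2$, conditioned on $|x|^2>b$, up to order $D/2$.

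\textbf{The center.} For $s\in[0,1]$, take $X_3=X_4=0$, radius $(\sqrt{s+1}+\sqrt s)/2$ and $z=(\sqrt{s+1}-\sqrt s)e_1/2$. On this circle $|x|^2=s+(1+\cos\theta)/2$. So $|x|^2-s$ has the density $K(w)=1/(\pi\sqrt{w(1-w)})$ on $(0,1)$. We look for weights $\nu(s)$ with $\nu*K=\chi$ near $0$.

On the half-line, let $I_a(w)=w^{a-1}/\Gamma(a)$ and let $I_0$ be the unit mass at $0$, so that $I_a*I_{a'}=I_{a+a'}$. Expanding $(1-w)^{-1/2}$ in a power series gives $K=\pi^{-1/2}I_{1/2}*(I_0+K_1)$ on $[0,1/2]$, with $K_1$ continuous. The series $K_2=\sum_{j\ge1}(-K_1)^{*j}$ converges uniformly there, and $I_0+K_2$ is the convolution inverse of $I_0+K_1$. Also $\chi=\frac14I_2*(I_0+4\chi'')$. Therefore
\[
\nu=\tfrac{\sqrt\pi}4\,I_{3/2}*(I_0+4\chi'')*(I_0+K_2)
\]
satisfies $\nu*K=\chi$ on $[0,1/2]$, and $\nu(s)=(\frac12+O(s))\sqrt s$. Fix $w_1\le1/2$ such that $\sqrt s/4\le\nu(s)\le\sqrt s$ on $[0,w_1]$. For a large integer $q$, define $w_0<w_1$ by $\int_0^{w_0}\nu=1/(2q)$. Let $\nu_0$ be the restriction of $\nu$ to $[0,w_0]$.

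\textbf{The remainder.} The function $\nu_0*K$ is supported in $[0,b]$. Put $\chi_1=\chi\mathbf 1_{[0,b]}-\nu_0*K$. It vanishes on $[0,w_0]$. On $[w_0,w_1]$ it equals $(\nu-\nu_0)*K$, which is at least $c\sqrt{w_0(w-w_0)}$. An interval of length $w_0$ has $K$-mass $O(\sqrt{w_0})$, so $\nu_0*K=O(w_0)$ everywhere. Fix the absolute constant $q$ so large that $\chi_1\ge\chi/2$ on $[w_1,b]$. Then $\chi_1(w)\ge c\sqrt{w-w_0}$ on $[w_0,b]$. We realize $\chi_1$ by centered circles of radius $\sqrt w\ge\sqrt{w_0}$.

\textbf{Equal weights.} By Fact~\ref{fact:markov}, a nonnegative polynomial $f$ of degree at most $D$ on $[0,w_0]$ or $[w_0,b]$ is at least $\frac12\max f$ on an interval of length $c/D^2$. So its integral against $\nu_0$ or $\chi_1$, respectively, is at least $cD^{-3}\max f$. Fact~\ref{fact:kane} therefore applies to both measures, after normalization. In both families, the moments of $|x|^2$ of order at most $D/2$ are polynomials of degree at most $D/2$ in the parameter.

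The center, the remainder and the tail have masses in the ratio $1:(q-1):q$. Take designs of sizes $J$, $(q-1)J$ and $qJ$, with $J=O(D^5)$. The resulting equi-weighted mixture of tubes matches the moments of $|x|^2$ up to order $D/2$.

\textbf{Rotations.} Let $W$ be the space of polynomials of degree at most $D$ in the entries of $O\in SO(4)$, with the inner product of Haar measure. By invariance, the reproducing kernel of $W$ equals $\dim W$ on the diagonal, so it is at most $\dim W$ everywhere. Hence $\max f\le\dim W\cdot\int f$ for nonnegative $f\in W$. Fact~\ref{fact:kane} gives $D^{O(1)}$ rotations whose average agrees with the Haar average on $W$. Apply each of them to each tube. For $\deg p\le D$, the Haar average of $p(Ox)$ is a polynomial in $|x|^2$ of degree at most $D/2$. The lemma follows.
\end{proof}

\subsection{From Tubes to Rotors}

\begin{lemma}[The Radius of a Noisy Circle]\label{lem:rice}
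For every integer $L\ge2$ there is $J_1=O(L^5)$ with the following property. Let $0<\omega\le cL^{-7}$, $g\sim\cN(0,I_2)$ and $Z=|g+e_1/\omega|-1/\omega$. Then the law of $Z$ is within total variation distance $O(2^{-L})$ of an equi-weighted mixture of $J_1$ Gaussians with means $O(1)$ and variances in $[1/2,1]$.
\end{lemma}

\begin{proof}
In polar coordinates, the density of $Z$ at $y>-1/\omega$ is $\varphi(y)\Psi(\omega y)$, where
\[
\Psi(u)=\frac{1+u}{\omega\sqrt{2\pi}}\int_{-\pi}^{\pi}\exp\Bigl(-\frac{(1+u)(1-\cos\theta)}{\omega^2}\Bigr)d\theta .
\]
Since $1-\cos\theta\ge2\theta^2/\pi^2$, we have $|\Psi(u)|\le4$ for complex $|u|\le1/2$. So the Taylor coefficients of $\Psi$ satisfy $|\psi_j|\le4\cdot2^j$. Let $P(y)=\sum_{j\le L}\psi_j(\omega y)^j$.

The quantity $8(4\omega|y|)^L$ bounds $|\Psi(\omega y)-P(y)|$ when $|y|\le1/(4\omega)$, and it bounds $|P(y)|$ otherwise. Moreover $|Z|\le|g|$. So the $L^1$ distance between $P\varphi$ and the density of $Z$ is at most $8(4\omega\sqrt L)^L+e^{-1/(32\omega^2)}\le2^{-L}$.

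From now on $g$ is one-dimensional. Expanding $P$ in Hermite polynomials gives $\int pP\varphi=\sum_{j\le L}a_j\,\E\,p^{(j)}(g)$ for all polynomials $p$, where
\[
a_j=\frac{\E P^{(j)}(g)}{j!}=\sum_{i=j}^L\psi_i\,\omega^i\binom ij\E g^{i-j},\qquad |a_j|\le8(4\omega\sqrt L)^j,\qquad|a_0-1|\le2^{-L}.
\]
For $\deg p\le D:=4L$, let $f(\mu,t)=\E\,p(\mu/\sqrt2+\sqrt{1-t/2}\,g)$. This polynomial is caloric and determines $p$. Define
\[
\Lambda(f)=\frac1{a_0}\int pP\varphi=f(0,0)+\sum_{j=1}^L\frac{a_j}{a_0}\,2^{j/2}\,\partial_\mu^jf(0,0).
\]
If $f\ge0$ on $\Omega_0$, then both parts of Lemma~\ref{lem:heat} and the bound on $\omega$ give
\[
\Lambda(f)\ \ge\ \Bigl(cL^{-4}-\sum_{j\ge1}O(\omega L^{5/2})^j\Bigr)\max_{\Omega_0}f\ \ge\ \frac c2L^{-4}\max_{\Omega_0}f .
\]
By Fact~\ref{fact:kane}, some equi-weighted mixture $Q$ of $J_1$ Gaussians $\cN(\mu/\sqrt2,1-t/2)$, $(\mu,t)\in\Omega_0$, has the same moments as $P\varphi/a_0$ up to degree $D$. The Hermite coefficients of $P$ above degree $D$ vanish. Each component of $Q$ equals $\cU_{1/\sqrt2}\,\cN(\mu,1-t)$. So Corollary~\ref{cor:smooth} gives
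\[
\|Q-P\varphi/a_0\|_{L^1}^2\ \le\ \sum_{j>D}T_j(Q)^2\ =\ O(2^{-D/2})\ =\ O(4^{-L}).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rotors}]
Let $\sigma=cL^{-7}$ for a small constant $c$, and let $D=\lceil C_1L/\sigma^2\rceil$ for a large constant $C_1$. Let $M_0$ be the mixture from Lemma~\ref{lem:tubes}. It is a mixture of Gaussians with bounded means and covariances $\preceq I$, and $T_j(M_0)=0$ for $1\le j\le D$. By Corollary~\ref{cor:smooth}, $\dtv(\cU_\sigma M_0,\cN)\le2^{-L}$.

Apply $\cU_\sigma$ to one tube of radius $r$. The variables $X_3$ and $X_4$ remain independent Gaussians, now with variances in $[\sigma^2,1]$. In the plane of $e_1$ and $e_2$, the angle around the rescaled center is uniform and independent of the radius. The radius has the law of $\sigma|g+e_1/\omega|$, where $\omega=\sigma/(r\sqrt{1-\sigma^2})=O(\sigma)$. By Lemma~\ref{lem:rice}, the noisy tube is within $O(2^{-L})$ of an equi-weighted mixture of $J_1$ rotors. Making this replacement in every tube gives $D^{O(1)}J_1=L^{O(1)}$ rotors of equal weight.
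\end{proof}

\section{Polynomial Toolkit}\label{sec:toolkit}

We prove the three analytic lemmas used above. The first two are forms of classical estimates for the Hermite Christoffel function. Put $K_j(x)=\sum_{i\le j}|h_i(x)|^2$, with $K_{-1}=0$.

\begin{lemma}[Atoms are Visible]\label{lem:atom}
Suppose that a finitely supported distribution $\nu$ on $\R$ gives mass at least $16/\sqrt\ell$ to an interval of length $2/(3\sqrt\ell)$. Then $\sum_{j=1}^{2\ell}(\E_\nu h_j)^2\ge9^{-\ell}$.
\end{lemma}
\begin{proof}
We first show that $K_\ell\ge\sqrt\ell/2$ on $\R$. Let $S_j=K_{j-1}+2K_j+K_{j+1}$. For $j\ge1$, the Christoffel--Darboux formula gives
\[
K_j=(j+1)h_j^2-\sqrt{j(j+1)}\,h_{j-1}h_{j+1}\le\tfrac{j+1}2(S_j-S_{j-1}).
\]
Since $S_{j-1}\le4K_j$, we get $S_j/S_{j-1}\ge1+\frac1{2(j+1)}\ge\sqrt{(j+2)/(j+1)}$. As $S_0\ge3$, it follows that $K_\ell\ge S_{\ell-1}/4\ge\sqrt\ell/2$.

Let $x_0$ be the midpoint of the interval, and let $\Phi=(h_0,\dots,h_\ell)$. From $h_j'=\sqrt j\,h_{j-1}$ we get $|\Phi'|\le\sqrt\ell\,|\Phi|$. Hence $|\Phi(x)-\Phi(x_0)|\le(e^{1/3}-1)|\Phi(x_0)|$ on the interval. The polynomial $q=\ip{\Phi,\Phi(x_0)}/K_\ell(x_0)$ is therefore at least $1/2$ there. So $\E_\nu q^2\ge4/\sqrt\ell$, while $\E_{\cN}q^2=1/K_\ell(x_0)\le2/\sqrt\ell$. By Fact~\ref{fact:poly}, $\|q^2\|\le2\cdot3^\ell/\sqrt\ell$. Expand $q^2$ in Hermite polynomials and apply the Cauchy--Schwarz inequality to $\E_\nu q^2-\E_{\cN}q^2$.
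\end{proof}

\begin{lemma}[Growth of Nonnegative Polynomials]\label{lem:growth}
Let $m\ge2$, and let $p\ge0$ be a polynomial on $\R^4$ of degree at most $m$. For all $x,y\in\R^4$,
\[
|p(x+iy)|\le16m^2\,e^{|x|^2/2+m|y|^2}\,\E_{\cN}p .
\]
\end{lemma}
\begin{proof}
In one variable, $p(z)=q(z)\overline{q(\bar z)}$ for a complex polynomial $q$ of degree at most $m/2$, and $\|q\|^2=\E_{\cN}p$. So $|p(z)|\le K_{\lfloor m/2\rfloor}(z)\,\E_{\cN}p$. Fact~\ref{fact:mehler} with $b=1$ and $\rho=1-1/m$ gives $K_{\lfloor m/2\rfloor}(u+iv)\le2\sqrt m\,e^{u^2/2+mv^2}$.

In four variables, rotate so that $y$ is a multiple of $e_1$. Apply the univariate bound to each coordinate in turn, starting with the first. Integrating out a coordinate leaves a nonnegative polynomial in the others, so each step is valid.
\end{proof}

The last proof adapts the method of images for boundary crossing; see~\cite{Ler86}.

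\begin{proof}[Proof of Lemma~\ref{lem:heat}]
Let $\varphi_t$ be the density of $\cN(0,t)$. For $0<t\le1$ and $z=\mu^2/t$, put
\[
U(\mu,t)=\varphi_t(\mu)+\lambda\varphi_t''(\mu)=\frac{t+\lambda(z-1)}{\sqrt{2\pi}\,t^{3/2}}\,e^{-z/2},\qquad V(t)=\kappa e^t,\qquad\kappa=(1-\lambda)e^{-13}.
\]
Then $\partial_tU=\frac12\partial_\mu^2U$.

\textbf{The domain.} At $z=20$ we have $U>V$. For $z\ge20$, regard $\log(U/V)$ as a function of $(z,t)$. Its derivative in $z$ is at most $-1/4$, and its derivative in $t$ is at most $5/(2t)$ in absolute value. So there is a unique $z(t)>20$ at which $U=V$. This function is smooth, and $|z'(t)|\le10/t$.

Let $\beta(t)=\sqrt{t\,z(t)}$. Since $z(t)\le z(1)+10\log(1/t)$, it extends continuously by $\beta(0)=0$. Also $(\beta^2)'\ge z-10\ge z/2$, which gives $\beta'\ge1$. Define
\[
\Omega_\lambda=\{(\mu,t):0\le t\le1,\ |\mu|\le\beta(t)\}.
\]

Every point $(\mu,t)\in\Omega_\lambda$ is a vertex of a triangle inside $\Omega_\lambda$ that is congruent to one of two fixed triangles. For $t\le1/2$, take $\{(\mu',t'):|\mu'-\mu|\le t'-t\le1/2\}$. For $t>1/2$ and $\mu\ge0$, take the other two vertices to be $(\mu-\frac14,t)$ and $(\mu-\frac14,t-\frac1{4b})$, where $b=\max_{[1/4,1]}\beta'$. For $\mu<0$, reflect.

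Fact~\ref{fact:markov} now gives the first claim. It also shows that a nonnegative $f$ is at least $\frac12\max f$ on a subset of $\Omega_\lambda$ of area $cD^{-4}$. So for the second claim it suffices to prove
\begin{equation}\label{eq:harnack}
f(0,0)+\lambda\,\partial_\mu^2f(0,0)\ \ge\ \kappa\iint_{\Omega_\lambda}f .
\end{equation}

\textbf{A monotone quantity.} Let $I(t)=\int_{-\beta(t)}^{\beta(t)}(U-V)f\,d\mu$. The integrand vanishes at both ends. Using the equations for $U$ and $f$ and integrating by parts twice,
\[
I'(t)=\tfrac12\bigl[f\,\partial_\mu U\bigr]_{-\beta(t)}^{\beta(t)}-V(t)\int_{-\beta(t)}^{\beta(t)}f\,d\mu\ \le\ -\kappa\int_{-\beta(t)}^{\beta(t)}f\,d\mu .
\]
The inequality holds because $f\ge0$ on $\Omega_\lambda$ and $U$ is decreasing in $|\mu|$ at both ends.

At $t=1$ we have $U\ge(1-\lambda)e^{-11}>V$ for $z\le20$, and $U\ge V$ for $20\le z\le z(1)$. Hence $I(1)\ge0$.

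Finally, let $t\to0$. For $|\mu|\ge\beta(t)$, the bound on the derivative in $z$ gives $0<U\le Ve^{-(|\mu|-\beta(t))^2/(4t)}$. Together with $\beta(t)\to0$, this shows that $I(t)-\int_\R Uf\,d\mu\to0$. On the other hand,
\[
\int_\R Uf\,d\mu=\E\,(f+\lambda\,\partial^2_\mu f)(\sqrt t\,g,t)\ \longrightarrow\ f(0,0)+\lambda\,\partial_\mu^2f(0,0).
\]
Integrating the bound on $I'$ over $(0,1]$ proves \eqref{eq:harnack}.
\end{proof}

\end{document}
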